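\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Range-Optimal Quantile Identification for Bandits with One-Bit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile bandit algorithms usually rely on order statistics, which are
unavailable when each pull returns a single bit. For arms whose target
quantiles lie in $[0,\lambda]$, Lau and Scarlett (2025) identify an
$\eps$-optimal arm from threshold queries and pay a factor
$\log(\lambda/\eps)$ on every arm. They asked whether the logarithmic
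dependence on the gaps can be made doubly logarithmic, whether the joint
dependence on gaps and range can be improved, and whether other one-bit
queries can help. We answer all three questions affirmatively. With threshold
queries, $O\big(\sum_j\Delta_j^{-2}\log\frac{\log(1/\Delta)}{\delta}
+\Delta^{-2}\log\frac{\lambda}{\eps}\big)$ pulls suffice, where $\Delta$ is the
smallest gap. We prove a lower bound that matches this for every gap profile,
apart from the doubly logarithmic term. With arbitrary one-bit queries and the
other parameters fixed, the optimal dependence on the range is
$\Theta(\sqrt{\log(\lambda/\eps)})$. The upper bound compares two quantiles
without locating either one. The lower bound follows from exponential
integrability of a martingale transform.
\end{abstract}

\section{Introduction}

In best-arm identification, a learner samples $K$ reward distributions until it
can name a nearly optimal one with error probability at most $\delta$. When arms
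are ranked by their means, the sample complexity is governed by the sum of the
inverse squared gaps \citep{evendar,karnin,kaufmann}. Ranking by a quantile is
more appropriate when tail behavior matters or when means do not exist.

Quantile identification has been studied extensively under full observation of
the rewards \citep{szorenyi,david,nikolakakis,howard}. With gaps $\Delta_j$
measured on the probability scale, the last two works obtain bounds of the form
$O(\sum_j\Delta_j^{-2}\log(K\log(1/\Delta_j)/\delta))$. The range of the rewards
plays no role there, because order statistics locate a quantile wherever it lies.

The situation changes when a memoryless agent observes the reward and transmits
one bit. \citet{lau} introduced this problem for quantiles in $[0,\lambda]$ and
accuracy $\eps$. Their algorithm uses threshold queries and makes
\begin{equation}
O\Big(\sum_j\Delta_j^{-2}\Big[\log\frac1\delta+\log\frac1{\Delta_j}
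+\log\frac{c\lambda K}{\eps}\Big]\Big)
\label{eq:prior}
\end{equation}
pulls with probability $1-\delta$, where $c$ is a resolution parameter. Their
range-dependent lower bound is $\Omega(\log(\lambda/\eps))$. It has no gap factor
and applies only to threshold queries. In their Section~4.2 they ask (i) whether
$\log(1/\Delta_j)$ can be made doubly logarithmic, (ii) whether the joint
dependence on the gaps and $(\lambda,\eps)$ can be improved, and (iii) whether
other one-bit quantizers can help. The later work of \citet{luong} treats
one-bit identification of the best mean, which is a different objective.

Two search problems are closely related. Noisy binary search locates the
quantile of one arm \citep{karp,gretta}, and running it separately on each arm
leads to \eqref{eq:prior}. Without noise, the maximum of $K$ numbers from a
universe of size $n$ can be found with $\Theta(K+\log n)$ unary queries
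\citep{gao}. Our threshold algorithm carries this additive behavior over to
noisy arms with unequal and unknown gaps. All arms contribute to one search,
and each backward step of the search is paid for by discarding an arm.

General queries call for a different argument. Hashing compares two fixed
integers from $\{1,\dots,n\}$ with $O(\log\log n)$ bits \citep{nisan}. That
protocol questions the same integers many times, whereas a bandit reward can be
questioned only once. We show that this restriction places the complexity at
$\sqrt{\log n}$.

Our contributions are the following. First, we give a threshold algorithm in
which the range term multiplies only the largest inverse squared gap. The gap
overhead is doubly logarithmic, and there is no $\log K$ factor. Second, we prove
that the remaining range term is necessary. These results answer (i) and (ii).
Finally, we answer (iii) with upper and lower bounds of order
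$\sqrt{\log(\lambda/\eps)}$ for arbitrary one-bit queries.

\section{Problem Formulation}

This section specifies the feedback model of \citet{lau} and the gaps used in
our bounds. The letter $C$ denotes a universal constant that may change between
occurrences.

\subsection{Stochastic Bandit Model}

Let $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. Arm $j$ produces independent rewards
with an arbitrary distribution function $F_j$. Fix $q\in(0,1)$ and write
$\bar q=\min\{q,1-q\}$. The only assumption is that
$Q_j=\inf\{x:F_j(x)\ge q\}$ lies in a known interval $[0,\lambda]$.

At each pull, the learner chooses an arm and a Borel set $E$, adaptively and
possibly at random. It observes $\ind\{Y\in E\}$ for a fresh reward $Y$ of that
arm. A \emph{threshold query} has $E=(-\infty,x]$. Arm $a$ is
\emph{$\eps$-optimal} if $Q_a\ge\max_jQ_j-\eps$. An algorithm is \emph{reliable}
if, on every instance, the probability that it stops and returns an arm that is
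not $\eps$-optimal is at most $\delta$. We assume $\delta\le1/8$ and
$\lambda\ge8\eps$.

\subsection{Certificate Gaps}

Fix an integer $c\ge1$, and set $h=\eps/(c+1)$ and
$G=h\mathbb Z\cap[-\eps,\lambda]$. The inequalities $F_a(x)<q\le F_j(x+s)$
certify that $Q_j<Q_a+s$. The best margin of such a certificate is
\[
\gamma_s(a,j)=\max_{x\in G}\min\{q-F_a(x),\,F_j(x+s)-q\}\le\bar q .
\]
Define the stopping gap and the arm gaps by
\[
\Delta=\max_a\min_{j\ne a}\gamma_\eps(a,j),\qquad
\Delta_j=\max\Big\{\Delta,\ \max_a\gamma_h(a,j)\Big\}.
\]

\begin{remark}\label{rem:gaps}
Whenever the gaps for which \citet{lau} prove \eqref{eq:prior} are positive, our
gaps are at least as large. Also, $\Delta=\min_j\Delta_j$ when $\Delta>0$.
Appendix~\ref{app:gaps} verifies both statements.
\end{remark}

\section{Methodology}

We build the threshold algorithm in three layers: a search on one arm, a search
shared by several arms, and an elimination rule. The first two layers take an
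error probability $\beta\le1/4$ and \emph{levels} $(p,\eta)$ with
$q-\bar q/2\le p-\eta<p\le q+\bar q/2$.

\subsection{Single-Arm Search}

We use the following special case of the noisy binary search theorem of
\citet{gretta}, which refines \citet{karp}.

\begin{fact}\label{fact:nbs}
Given coins with unknown biases $0=p_0\le p_1\le\dots\le p_{n+1}=1$, one can use
at most $C\log((n+1)/\beta)$ tosses to return an index $i$ that, with probability
at least $1-\beta$, satisfies $p_i<5/8$ and $p_{i+1}>3/8$.
\end{fact}

For arm $j$ and threshold $x$, form a coin by making
$\lceil24\bar q/\eta^2\rceil$ queries at $x$ and reporting whether their average
exceeds $p-\eta/2$. Its bias is nondecreasing in $F_j(x)$. At both levels a query
has variance at most $3\bar q/2$. By Chebyshev's inequality and monotonicity, the
bias is at most $1/4$ if $F_j(x)\le p-\eta$ and at least $3/4$ if $F_j(x)\ge p$.

Given $-\infty=x_0\le x_1\le\dots\le x_{n+1}=\infty$, Fact~\ref{fact:nbs}
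therefore yields a procedure \textsc{Locate} that makes at most
$C\bar q\eta^{-2}\log((n+1)/\beta)$ pulls and, with probability at least
$1-\beta$, returns $i$ with
\[
F_j(x_i)<p,\qquad F_j(x_{i+1})>p-\eta .
\]
We call arm $j$ \emph{low} at $x$ if $F_j(x)<p$, and \emph{high} at $x$ if
$F_j(x)>p-\eta$. An arm can be both. A \emph{test} is a call to \textsc{Locate}
with $n=1$. It declares the arm low or high, and it \emph{errs} if the
declaration is false.

\subsection{Shared Search}

Let $X=\{x_1<\dots<x_n\}$ and
$v_j(p')=\max\{x\in X\cup\{-\infty\}:F_j(x)\le p'\}$. Given a set $S$ of $m$
arms, we want a pair $(a,x)\in S\times(X\cup\{-\infty\})$ with
\begin{equation}
F_a(x)<p,\qquad x\ge\max_{j\in S}v_j(p-\eta).
\label{eq:spec}
\end{equation}
For $S=\emptyset$ the output is $x=-\infty$.

The first procedure, \textsc{Chain}, adapts a noiseless method for the problem of
\citet{gao}. Its bookkeeping is a variant of the stack solution to Codeforces
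problem 1466I. We use digits long enough that searching for a digit costs as
much as one reliable test. Set
\[
B=\lceil\log_2(n+1)\rceil,\qquad W=\lceil5(m+B)/\beta\rceil,\qquad
D=\lceil B/\log_2W\rceil .
\]
A position $y\in[0,W^D]$ stands for the threshold $x_{\lceil y\rceil}$, with
$x_0=-\infty$ and $x_i=\infty$ for $i>n$. The state consists of nested intervals
$I_0\supset\dots\supset I_t$ and a set of live arms with integer labels.
Initially $t=0$, $I_0=[0,W^D]$, and all arms are live with label $0$. Each call
to \textsc{Locate} has error probability $1/W$. While the smallest label $d$ is
less than $D$, take a live arm $j$ with label $d$ and proceed as follows.
\begin{enumerate}
\item If $d<t$, test $j$ at the right end of $I_t$. If it is declared low,
discard the arm with label $t$, delete $I_t$, decrease $t$, and end the iteration.
\item If the iteration has not ended, split $I_t$ into $W$ equal parts and run
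\textsc{Locate} for $j$ on the $W-1$ division points. Let $I_{t+1}$ be the
selected part, give $j$ the label $t+1$, and increase $t$.
\end{enumerate}
Let $y^\star$ be the largest position at which an arm was declared low, and let
$a$ be that arm. If there is none, take $y^\star=0$ and any $a\in S$. The output
is $(a,x_{\min\{\lceil y^\star\rceil,n\}})$.

The second procedure, \textsc{Search}$(S,X,p,\eta)$, removes a factor $\log m$
from the cost. Put $\beta'=\beta/5$. If $m\le1/\beta'$, it runs \textsc{Chain}.
Otherwise it sets $s=\lceil\sqrt m\log m\rceil$ and performs three steps.
\begin{enumerate}
\item Draw $\lceil\sqrt m\rceil$ arms uniformly with replacement. Run
\textsc{Chain} on them at levels $(p,\eta/2)$ and error $\beta'$, obtaining
$(a,x)$. If $x=x_n$, return this pair. Otherwise let $x^+$ be the next point of $X$.
\item Starting from $S$, for $i=1,\dots,\lceil\log_2m\rceil$ test every remaining
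arm at $x^+$, at levels $(p-\eta/2,\eta/2)$ and error $\beta'4^{-i}$. Keep the
arms declared low. If more than $s+m2^{-i}$ remain, abort and return $(a,x)$.
\item Run \textsc{Chain} on the remaining arms at levels $(p,\eta)$ and error
$\beta'$. Of the two pairs found, return the one with the larger threshold.
\end{enumerate}

\subsection{Elimination and Stopping Rule}\label{sec:alg}

The algorithm runs in epochs of lengths $R_1=\lceil4/\delta\rceil$ and
$R_{i+1}=R_i^2$. An epoch of length $R$ uses $\beta=R^{-3}$ in every call. It
starts afresh with $S=\mathcal A$, lower bound $L=-h$ and witness arm $w=1$. In
round $r=1,\dots,R$ it sets $\eta_r=\bar q2^{-r}$ and performs four steps.
\begin{enumerate}
\item Compute $(a,x)=\textsc{Search}(S,G,q,\eta_r)$. If $x>L$, set $(w,L)=(a,x)$.
\item Compute $(a',x')=\textsc{Search}(S\setminus\{w\},\{L+\eps\},q+\eta_r,\eta_r)$.
If $x'=-\infty$, stop and return $w$.
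\item Compute $(a',L')=\textsc{Search}(\{a'\},G,q,\eta_r)$. If $L'+\eps>L$ and
$\textsc{Search}(S\setminus\{a'\},\{L'+\eps\},q+\eta_r,\eta_r)$ outputs
$-\infty$, stop and return $a'$.
\item Test each $j\in S$ at $L+h$, at levels $(q+\eta_r,\eta_r)$. Remove from $S$
the arms declared high.
\end{enumerate}
Step 3 is needed because the arm with the largest certified lower bound need not
be the arm whose $\eps$-optimality is easiest to certify.

\section{Theoretical Analysis}

We first state the upper and lower bounds for threshold queries and then compare
them with general queries. All proofs are in the appendix.

\subsection{Main Sample-Complexity Guarantee}

\begin{theorem}\label{thm:upper}
The algorithm of Section~\ref{sec:alg} is reliable. If $\Delta>0$, then with
probability at least $1-\delta$ it returns an $\eps$-optimal arm after at most
\begin{equation}
C\bar q\bigg[\sum_{j\in\mathcal A}\frac1{\Delta_j^2}
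\log\frac{\log(1/\Delta)}{\delta}
+\frac1{\Delta^2}\log\frac{c\lambda}{\eps}\bigg]
\label{eq:main}
\end{equation}
threshold queries.
\end{theorem}

\begin{remark}
The sum in \eqref{eq:main} is
$O(\sum_j\Delta_j^{-2}\log(K\log(1/\Delta_j)/\delta))$, the form known for
unquantized rewards. This is immediate if $K\ge\log(1/\Delta)$. Otherwise, arms
with $\Delta_j\le\sqrt\Delta$ have $\log(1/\Delta)\le2\log(1/\Delta_j)$. The
remaining arms have total weight $\sum\Delta_j^{-2}\le K/\Delta\le\Delta^{-2}$,
so they are absorbed by an arm with $\Delta_j=\Delta$. In particular,
\eqref{eq:main} is never of larger order than \eqref{eq:prior}.
\end{remark}

\subsection{Lower Bound for Threshold Queries}

\begin{theorem}\label{thm:lower}
Let $0<d_1=d_2\le d_3\le\dots\le d_K\le\bar q/2$. Suppose that a reliable
algorithm uses threshold queries and stops within $N$ pulls, with probability at
least $3/4$, on every instance with $\Delta=d_1$ and $\Delta_j=d_j$ for all $j$.
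Then
\[
N\ge\frac{\bar q}{C}\bigg[\sum_{j\in\mathcal A}\frac1{d_j^2}\log\frac1\delta
+\frac1{d_1^2}\log\frac\lambda\eps\bigg].
\]
\end{theorem}

For fixed $c$, the two theorems agree up to a constant factor whenever
$\delta\le1/\log(1/\Delta)$. This holds for every quantile level and every gap
profile in Theorem~\ref{thm:lower}.

\subsection{Comparison With General One-Bit Queries}

\begin{theorem}\label{thm:general}
Allow arbitrary one-bit queries.
\begin{enumerate}
\item[(a)] There is a reliable algorithm that, if $\Delta>0$, returns an
$\eps$-optimal arm with probability at least $1-\delta$ after at most
$CK^2\Delta^{-C}\log(K/\delta)\sqrt{\log(c\lambda/\eps)}$ pulls.
\item[(b)] Let $0<d\le\bar q/8$ and $\lambda/\eps\ge C$. If a reliable algorithm
stops within $N$ pulls, with probability at least $3/4$, on every instance with
$\Delta\ge d$, then $N\ge\sqrt{\log(\lambda/\eps)}/(Cd)$.
\end{enumerate}
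\end{theorem}

Fix $K,q,c,\delta$ and $d\le\bar q/8$, and consider the instances with
$\Delta\ge d$. The worst-case sample complexity is then
$\Theta(\log(\lambda/\eps))$ for threshold queries and
$\Theta(\sqrt{\log(\lambda/\eps)})$ for general one-bit queries.

The square root in (a) balances two costs. To compare a reward with an unknown
$B$-bit pivot, split the bits into $b$ blocks. Sampling the first block in which
they differ costs order $b$ pulls, and reading that block of the pivot costs
order $B/b$.

\section{Conclusion}

We determined how the reward range affects quantile identification from one-bit
feedback. Under threshold queries, the arms can share one search, and its cost
is set by the smallest gap. Under general queries, the range dependence falls to
the square root of a logarithm and cannot fall further.

Two finer questions are not settled here. The threshold bounds differ by a doubly
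logarithmic term when $\delta>1/\log(1/\Delta)$. For general queries, our bounds
match in $\lambda/\eps$, but they do not determine the joint dependence on the
range, the gaps and $K$.

\appendix
\section{Technical Appendices}

\subsection{Proofs for Threshold Queries}

\subsubsection{Remark on the Gaps}\label{app:gaps}

Write $Q_j(p)=\inf\{x:F_j(x)\ge p\}$ and $Q_j^+(p)=\sup\{x:F_j(x)\le p\}$.
\citet{lau} use a grid step $0<\tilde\eps\le h$. For an arm $j$ that is not
$\eps$-optimal, their gap $\Delta_j^{\rm LS}$ is the supremum of $\eta\le\bar q$
with
\begin{equation}
Q_j(q+\eta)\le\max_{a'}Q^+_{a'}(q-\eta)-\tilde\eps .
\label{eq:ls1}
\end{equation}
Their stopping gap $\Delta^{\rm LS}$ is the supremum of $\eta\le\bar q$ for which
there exist an $\eps$-optimal arm $a$ and a set $S$ containing all $\eps$-optimal
arms, such that $\eta\le\Delta_j^{\rm LS}$ for $j\notin S$ and
\begin{equation}
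Q_j(q+\eta)\le Q_a^+(q-\eta)+c\tilde\eps
\label{eq:ls2}
\end{equation}
for $j\in S\setminus\{a\}$. Bound \eqref{eq:prior} uses $\Delta^{\rm LS}$ for
$\eps$-optimal arms and $\max\{\Delta_j^{\rm LS},\Delta^{\rm LS}\}$ for the others.

Let $0<\eta<\bar q$ and $s\in\{h,\eps\}$, and suppose that
$Q_j(q+\eta)\le Q_a^+(q-\eta)+s-h$. The largest multiple $x$ of $h$ strictly below
$Q_a^+(q-\eta)$ satisfies $F_a(x)\le q-\eta$ and $F_j(x+s)\ge q+\eta$. These
inequalities force $-s\le x<\lambda$, so $x\in G$ and $\gamma_s(a,j)\ge\eta$.
Taking $s=h$ and using \eqref{eq:ls1} gives $\Delta_j\ge\Delta_j^{\rm LS}$
whenever the latter is positive.

Now let $0<\eta<\Delta^{\rm LS}$, with corresponding $a$ and $S$. An arm $a'$
attaining the maximum in \eqref{eq:ls1} has $Q^+_{a'}(q-\eta)\le Q_{a'}(q+\eta)$.
It therefore violates \eqref{eq:ls1} and belongs to $S$. By \eqref{eq:ls2}, the
maximum is at most $Q_a^+(q-\eta)+c\tilde\eps$. Hence \eqref{eq:ls2} also holds
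for $j\notin S$. Since $c\tilde\eps\le\eps-h$, taking $s=\eps$ gives
$\Delta\ge\eta$. Thus $\Delta\ge\Delta^{\rm LS}$.

Finally, suppose that $\eta:=\min_j\Delta_j>\Delta>0$. An arm $a$ maximizing
$v_a(q-\eta)$ on the grid $G$ then has $\gamma_\eps(a,j)\ge\gamma_h(a,j)\ge\eta$
for all $j$. This contradicts the definition of $\Delta$.

\subsubsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:chain}
\textsc{Chain} always makes at most
$C\bar q\eta^{-2}(m\log(m/\beta)+\log(n+1))$ pulls, and it satisfies
\eqref{eq:spec} with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Whatever the answers, both steps preserve the following invariant. All labels are
at most $t$, and if $d$ is the smallest label, each integer in $(d,t]$ labels
exactly one live arm. Thus step 1 is well defined and never discards the tested
arm. Also, $d$ increases by at most one per iteration, and $t\le d+m-1$.

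There are at most $m-1$ deletions, and the final value of $t$ is at most $D+m-1$.
Step 2 is therefore executed at most $D+2m$ times. The number of calls to
\textsc{Locate} is at most $2D+5m\le5(m+B)$, so all calls are correct with
probability at least $1-\beta$. Each costs $O(\bar q\eta^{-2}\log W)$ pulls. The
stated cost follows from $D\log_2W\le B+\log_2W$ and $m\log(1+B/m)\le B$.

Suppose that all calls are correct, and let $y^\star$ denote its current value.
Every arm is low at position $0$ and high at position $W^D$. By induction:
\begin{itemize}
\item the left end of each $I_d$ is at most $y^\star$;
\item a live arm with label $d$ is high at the right end of $I_d$;
\item a discarded arm is high at $y^\star$.
\end{itemize}
Indeed, in step 2 arm $j$ is high at the right end of $I_t$, by its label or by
the preceding test. Each end of $I_{t+1}$ is either inherited from $I_t$ or
certified by \textsc{Locate}. In step 1, the discarded arm is high at the
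position where $j$ has just been declared low.

At termination all labels are at least $D$, and the corresponding intervals have
length at most one. Every arm is therefore high at $y^\star+1$, while $a$ is low
at $y^\star$. The latter forces $\lceil y^\star\rceil\le n$, and \eqref{eq:spec}
follows.
\end{proof}

\begin{lemma}\label{lem:search}
\textsc{Search} always makes at most
$C\bar q\eta^{-2}(m\log(1/\beta)+\log(n+1))$ pulls, and it satisfies
\eqref{eq:spec} with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
For $m\le1/\beta'$ this is Lemma~\ref{lem:chain}. Let $m>1/\beta'$, and count
cost in units of $\bar q\eta^{-2}$. Step 3 involves at most $s+1$ arms, so steps
1 and 3 cost $O(s\log m+\log(n+1))$, with $s\log m=O(m)$. Step 2 costs
\[
O\Big(\sum_{i\le\lceil\log_2m\rceil}(s+m2^{1-i})(\log(1/\beta)+i)\Big)
=O(m\log(1/\beta)).
\]

Both runs of \textsc{Chain} are correct except with probability $2\beta'$. Order
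the arms by decreasing $v_j(p-\eta/2)$. The sample misses the first $s$ arms with
probability at most $e^{-s/\sqrt m}\le1/m<\beta'$. If it does not miss them and
the first run is correct, at most $s$ arms have $F_j(x^+)\le p-\eta/2$. Any other
arm survives stage $i$ with probability at most $\beta'4^{-i}$. By Markov's
inequality, an abort then has probability at most $\sum_i\beta'2^{-i}\le\beta'$.

Fix an arm $j$ maximizing $v_j(p-\eta)$. If $v_j(p-\eta)\le x$, the first pair
already satisfies \eqref{eq:spec}. Otherwise $F_j(x^+)\le p-\eta$, so $j$
survives step 2 except with probability $\sum_i\beta'4^{-i}\le\beta'$, and step 3
yields \eqref{eq:spec}. The failure probabilities sum to at most $5\beta'$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
As in \citet{evendar} and \citet{karnin}, we avoid a union bound over all arms.
Here several arms must be protected, since the arm giving the best lower bound
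may depend on the precision.

Fix an epoch of length $R$, and define $v_j$ on the grid $G$. Let $j^\star$
maximize $Q_j$, and let $j_r$ maximize $v_j(q-\eta_r)$. Let $\mathcal E$ be the
event that all calls to \textsc{Search} satisfy \eqref{eq:spec} and that no test
in step 4 errs on any of $j^\star,j_1,\dots,j_R$. Then
$\Pp(\mathcal E^c)\le(R^2+5R)\beta$.

On $\mathcal E$, we always have $F_w(L)<q$. Initially this holds because
$Q_1\ge0$. Moreover, after step 1 of round $r$,
\begin{equation}
L\ge\max_{j\in\mathcal A}v_j(q-\eta_r).
\label{eq:L}
\end{equation}
If $j_r\in S$, this follows from \eqref{eq:spec}. Otherwise $j_r$ was removed at
some $L_0\le L$ with $F_{j_r}(L_0+h)>q$, so $v_{j_r}(q-\eta_r)\le L_0$.

\emph{Correctness.} Suppose that on $\mathcal E$ the algorithm returns $a$, and
let $y=L$ if it stops in step 2 and $y=L'$ if it stops in step 3. Then $Q_a>y$.
Also $y+\eps\ge L+h$, since $y+\eps>L$ and both are multiples of $h$. If
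$j^\star\in S\setminus\{a\}$, the last search gives $F_{j^\star}(y+\eps)>q$. If
$j^\star\notin S$, then $F_{j^\star}(y+\eps)\ge F_{j^\star}(L+h)>q$. In both
cases $Q_{j^\star}\le y+\eps<Q_a+\eps$. The case $j^\star=a$ is trivial.

\emph{Stopping.} Let $\Delta>0$ be attained by $a^\star$. Let $r^\star$ and $r_j$
be the first rounds with $\eta_r\le\Delta$ and $\eta_r\le\Delta_j$, respectively.
Then $\eta_{r^\star}\ge\Delta/2$ and $\eta_{r_j}\ge\Delta_j/2$. For $r=r^\star$,
the definition of $\Delta$ gives
\begin{equation}
F_j(y+\eps)\ge q+\eta_r\quad\text{for all }j\ne a^\star
\text{ and }y\ge v_{a^\star}(q-\eta_r).
\label{eq:stop}
\end{equation}
Suppose that on $\mathcal E$ step 2 of round $r^\star$ does not stop. Then
$a'\ne w$ and $F_{a'}(L+\eps)<q+\eta_r$, so \eqref{eq:L} and \eqref{eq:stop}
imply $a'=a^\star$. Consequently $L'\ge v_{a^\star}(q-\eta_r)$. Applying
\eqref{eq:stop} to $w$ gives $F_w(L'+\eps)>F_w(L)$, so $L'+\eps>L$. Applying it
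to the arms in $S\setminus\{a'\}$ shows that the last search outputs $-\infty$.
The algorithm thus stops by round $r^\star$ if $R\ge r^\star$.

\emph{Cost.} If $\Delta_j>\Delta$ and $r\ge r_j$, then \eqref{eq:L} gives
$F_j(L+h)\ge q+\eta_r$. Arm $j$ then survives round $r$ only if its test errs.
Put $H=\sum_j\eta_{r_j}^{-2}\le4\sum_j\Delta_j^{-2}$ and
\[
Z=\sum_j\sum_{r>r_j}\eta_r^{-2}\,
\ind\{\text{the step-4 tests of $j$ in rounds $r_j,\dots,r-1$ are run and all err}\}.
\]
Then $\E Z\le H\sum_{i\ge1}(4\beta)^i\le8\beta H$, so $\Pp(Z>H)\le8\beta$. Let
$S_r$ be the active set at the start of round $r$. On $\mathcal E\cap\{Z\le H\}$,
the executed rounds satisfy $\sum_r\eta_r^{-2}(|S_r|+1)\le CH$. By
Lemma~\ref{lem:search}, the epoch costs at most
\begin{equation}
C\bar q\big(H\log R+\eta_{\min\{R,r^\star\}}^{-2}\log|G|\big).
\label{eq:epoch}
\end{equation}

An epoch fails with probability at most $(R^2+5R+8)R^{-3}\le2/R$, and
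$\sum_i2/R_i\le\delta$. The correctness argument used only $\mathcal E$, so the
algorithm is reliable on every instance. If $\Delta>0$ and no epoch fails, the
algorithm stops no later than the first epoch with $R_i\ge r^\star$. That epoch
has $R_i\le\max\{R_1,(r^\star)^2\}$. Up to that epoch, both terms of
\eqref{eq:epoch} at least double from one epoch to the next. Summing them, and
using $r^\star\le\log_2(1/\Delta)$ and $\log|G|\le C\log(c\lambda/\eps)$, proves
\eqref{eq:main}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $d=d_1$ and $M=\lfloor\lambda/(4\eps)\rfloor$. Let $\nu(z)$ have masses
$q-d$, $2d$ and $1-q-d$ at $\eps$, $z$ and $3\lambda$. For $v\in\{1,\dots,M\}$
and $a\in\{1,2\}$, instance $(v,a)$ assigns $\nu(4v\eps)$ to arm $a$ and
$\nu((4v-2)\eps)$ to arm $3-a$. Each arm $j\ge3$ has mass $q+d_j$ at $0$ and its
remaining mass at $3\lambda$.

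Only arm $a$ is $\eps$-optimal. Since $F_j\le q+d_j$ below $3\lambda$, no margin
against arm $j$ exceeds $d_j$. Arm $a$ attains this margin at $x=(4v-2)\eps$ for
$j=3-a$, and at $x=0$ for $j\ge3$. Hence $\Delta=d$ and $\Delta_j=d_j$.

Truncate the algorithm after $N$ pulls. We use the chain rule and data
processing for relative entropy, as in \citet{kaufmann}, together with
$\kl(u,u')\ge u\log(1/u')-\log2$ and
\[
\kl(u,u')\le\frac{(u-u')^2}{u'(1-u')}\le\frac{16d_j^2}{\bar q}
\qquad\text{for }u,u'\in[q-d_j,q+d_j].
\]

\emph{The confidence term.} Let $E$ be the event that the algorithm returns arm
$1$ within $N$ pulls, so that $\Pp_{v,1}(E)\ge5/8$. In instance $(1,1)$, fix
$j\ge2$ and move mass $2d_j$ of arm $j$ from $Q_j$ to $\lambda$. Arm $1$ is no
longer $\eps$-optimal, so $E$ now has probability at most $\delta$. The number
$T_j$ of pulls of arm $j$ therefore satisfies
\[
\frac{16d_j^2}{\bar q}\,\E_{1,1}T_j\ge\frac58\log\frac1\delta-\log2
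\ge\frac14\log\frac1\delta .
\]
Summing the resulting bounds over $j\ge2$ and using $d_1=d_2$ gives the first term.

\emph{The range term.} Put $\chi=16d^2/\bar q$ and $m=\lfloor1/(8\chi)\rfloor$.
Let $A_v$ be the event that more than $m$ queries have thresholds in
$[(4v-2)\eps,4v\eps)$. Instances $(v,1)$ and $(v,2)$ differ only at such queries.
Stop the transcript just before the $(m+1)$st of them. The two stopped laws have
relative entropy at most $1/8$, so their total variation distance is at most
$1/4$. Hence $\Pp_{v,1}(E\setminus A_v)\le\delta+1/4$, and
$\Pp_{v,1}(A_v)\ge1/4$.

At most $N/(m+1)\le8N\chi$ of the events $A_v$ occur together. Some $v$ thus has
$\Pp_{1,1}(A_v)\le8N\chi/M$. The transcripts of $(v,1)$ and $(1,1)$ have relative
entropy at most $N\chi$, so
\[
N\chi\ge\frac14\log\frac{M}{8N\chi}-\log2 .
\]
It follows that $M\le128e^{5N\chi}$. For $M\ge128^2$ this gives the second term.
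For smaller $M$, the second term is within a constant factor of being dominated
by the first.
\end{proof}

\subsection{Proofs for General One-Bit Queries}

\subsubsection{Auxiliary Lemmas}

Order $\{0,1\}^B$ lexicographically, and call an initial segment a \emph{cut}.

\begin{lemma}\label{lem:sketch}
Let $P_1,P_2$ be laws on $\{0,1\}^B$, let
$\Gamma=\{(P_1(U),P_2(U)):U\text{ is a cut}\}$, and let $0<\eta\le1/2$. With at
most $C\eta^{-C}\sqrt B$ one-bit queries, one can produce a finite set that, with
probability at least $3/4$, is within Hausdorff distance $\eta$ of $\Gamma$ in
the maximum norm.
\end{lemma}

\begin{proof}
We combine the second-moment estimator of \citet{alon}, the prefix hashing of
\citet{nisan}, and simulation of samples from one-bit messages in the spirit of
\citet{acharya}.

Pad the strings so that $B=b^2$ with $b\ge2$ a power of two. Put $\theta=\eta/8$
and $P=(P_1+P_2)/2$, which can be queried by choosing a law at random. Identify a
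prefix $u$ with the set of strings extending it. The notation $O_\eta$ hides
factors polynomial in $1/\eta$.

\emph{Step 1: selecting prefix lengths.} The collision probability
$\kappa_\ell=\sum_{|u|=\ell}P(u)^2$ is nonincreasing, with $\kappa_0=1$. If a
uniformly random union of prefixes of length $\ell$ is queried twice, the answers
agree with probability $(1+\kappa_\ell)/2$. We can thus estimate $\kappa_\ell$ by
averaging independent trials.

Put $\omega=\theta^2/3$. For each $t\in\omega\mathbb Z\cap[0,1]$, bisection with
estimates of error less than $\omega$ finds $\ell_t$ such that
$\kappa_{\ell_t}>t-\omega$, and either $\ell_t=B$ or $\kappa_{\ell_t+1}<t+\omega$.
This costs $O_\eta(\log^2B)$ queries in total, with failure probability at most
$1/20$. Let $\mathcal L$ consist of $0$, $B$, and all $\ell_t$ and $\ell_t+1$ that
are at most $B$. Then $|\mathcal L|=O(\theta^{-2})$, and consecutive elements
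$\ell<\ell'$ of $\mathcal L$ satisfy
\begin{equation}
\ell'=\ell+1\quad\text{or}\quad\kappa_\ell-\kappa_{\ell'}\le\theta^2 .
\label{eq:levels}
\end{equation}
Indeed, a larger drop gives a $t$ with
$\kappa_{\ell'}+\omega\le t\le\kappa_\ell-\omega$. Then
$\ell\le\ell_t<\ell_t+1\le\ell'$, which forces $\ell'=\ell+1$.

Call $u$ \emph{heavy} if $|u|\in\mathcal L$ and $P(u)\ge\theta$. The \emph{cuts of}
a prefix $u$ are the cuts just before $u$, just after $u$, and, if $|u|<B$,
between $u0$ and $u1$. We claim that every cut $U$ differs from a cut of a heavy
prefix by $P$-mass at most $2\theta$.

The empty cut is a cut of the empty prefix. Otherwise, let $y$ be the last
element of $U$ and $u$ its longest heavy prefix. If $|u|=B$, the cut after $u$ is
$U$. If not, let $\ell'$ be the next length in $\mathcal L$ and $u'$ the prefix of
$y$ of that length, so $P(u')<\theta$. When $\ell'=|u|+1$, the cut after $u'$ is a
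cut of $u$ and has the required property. In the remaining case, let $u''$ be the
most probable extension of $u$ of length $\ell'$. By \eqref{eq:levels},
\[
P(u)\big(P(u)-P(u'')\big)\le\kappa_{|u|}-\kappa_{\ell'}\le\theta^2,
\]
so $P(u\setminus u'')\le\theta$. Take the cut before $u$ if $u''\ge u'$, and the
cut after $u$ otherwise. Its difference from $U$ lies in
$(u\setminus u'')\cup u'$, which proves the claim.

\emph{Step 2: isolating the heavy prefixes.} For each $\ell\in\mathcal L$, assign
the prefixes of length $\ell$ independently and uniformly to
$M=\lceil1600|\mathcal L|/\theta^2\rceil$ buckets. The sum of $P(u)P(u')$ over all
ordered pairs $u\ne u'$ sharing a bucket has mean at most $|\mathcal L|/M$. It is
therefore at most $\theta^2/40$ except with probability $1/40$. Estimate all bucket
masses within $\theta/4$, using $O_\eta(1)$ queries and with failure probability
at most $1/40$. Keep the buckets whose estimate is at least $3\theta/4$.

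If neither failure occurs, a kept bucket $A$ has $P(A)\ge\theta/2$. Its most
probable prefix $z_A$ satisfies
\[
P(A)\big(P(A)-P(z_A)\big)\le\theta^2/40\le P(A)^2/10 .
\]
Thus $P(z_A)\ge0.9P(A)$. Every heavy prefix lies in a kept bucket $A$ and equals
$z_A$, since otherwise the left side would be at least $\theta^2$. The learner
knows the set $A$, although it does not know $z_A$.

\emph{Step 3: conditional sampling and reading.} Let $P'$ be one of $P,P_1,P_2$,
let $E$ be a known set with $P'(E)>0$, and let $f$ be a Boolean function.
Repeatedly draw a fair bit $\xi$ and query $E\cap\{f=\xi\}$. Output $\xi$ at the
first positive answer. The output has the law of $f(Y)$ for
$Y\sim P'(\cdot\mid E)$, and the expected cost is $2/P'(E)$.

Now let $\phi$ map prefixes of length $|z_A|$ to $\{0,\dots,2^l-1\}$. For
$Y\sim P(\cdot\mid A)$, consider the coin indicating that $\phi$ of the prefix of
$Y$ is less than $i$. Its bias is nondecreasing in $i$, at most $0.1$ for
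$i\le\phi(z_A)$, and at least $0.9$ for larger $i$. By Fact~\ref{fact:nbs}, we can
\emph{read} $\phi(z_A)$ with error probability $\zeta$, at expected cost
$O((l+\log(1/\zeta))/\theta)$.

\emph{Step 4: estimating the mass of a cut.} Each cut $U$ of $z_A$ has the form
$\{y<s\}$ or $\{y\le s\}$, where $s\in\{0,1\}^B$ is a known function of $z_A$.
Split all strings into $b$ blocks of $b$ bits. For $1\le i<b$, let $\psi_i$ be a
uniformly random $l$-bit function of the first $i$ blocks.

Consider the following decision tree with input $y$. It uses $\log_2b$ questions
of the form ``$\psi_i(y)=\psi_i(s)$?'' to bisect for the first block in which $y$
and $s$ differ, taking the last block if they do not differ. It then compares
that block of $y$ with the same block of $s$, using $<$ or $\le$ as in the
definition of $U$. For each $y$, the result is $\ind\{y\in U\}$ except with
probability $b2^{-l}$ over the hash functions. Take $l=\lceil\log_2(b/\theta)\rceil$.
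The tree has $2b-1$ question nodes.

For $k\in\{1,2\}$, the learner walks down this tree. At each node it reads the
hash value or block of $s$ that the question requires. It then knows both the
question and the set $E$ of inputs reaching the node. It samples the answer under
$P_k(\cdot\mid E)$.

First consider the ideal run in which every read is executed but its result is
replaced by the correct value. Given the hash functions, a node with set $E$ is
reached with probability $P_k(E)$. The final bit therefore has mean within
$\theta$ of $P_k(U)$. The expected cost of sampling the answers is
\[
\sum_{E:\,P_k(E)>0}P_k(E)\frac{2}{P_k(E)}\le4b .
\]
The reads have expected cost
$O\big((b+l\log b+(1+\log b)\log(1/\zeta))/\theta\big)$.

There are $O_\eta(1)$ cuts of kept buckets. For each of them and each $k$, average
$O_\eta(1)$ independent walks. By Hoeffding's inequality, all averages are within
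$2\theta$ of their targets except with probability $1/20$. The total number of
reads is $O_\eta(\log b)$. A choice with $\log(1/\zeta)=O(\log(b/\eta))$ therefore
makes the real and ideal runs agree except with probability $1/20$.

Given success in Steps 1 and 2, the ideal run has expected cost
$O_\eta(b+\log^2b)=O_\eta(\sqrt B)$. Abort with an arbitrary output at twenty
times this bound, which adds $1/20$ to the failure probability. The total failure
probability is at most $1/4$. On success, every estimated pair is within
$2\theta$ of $\Gamma$. Since $P_k\le2P$, the claim in Step 1 shows that every point
of $\Gamma$ is within $6\theta\le\eta$ of an estimated pair.
\end{proof}

For the lower bound, let $x\in\{0,1,2\}^B$ and $\sigma\in\{-1,+1\}$. Define
$P_{x,\sigma}$ by drawing $J$ uniformly from $\{1,\dots,B\}$, copying the digits
$x_{<J}$, setting digit $J$ to $x_J+\sigma\bmod3$, and drawing the later digits
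uniformly. The next lemma is an estimate of John--Nirenberg type. Its moment
argument is classical \citep{garsia}.

\begin{lemma}\label{lem:mart}
For $f:\{0,1,2\}^B\to\{0,1\}$, let
$g_f(x)=B\big(P_{x,+1}(f=1)-P_{x,-1}(f=1)\big)$. If $x$ is uniform, then
$\E e^{|g_f(x)|/2}\le4$.
\end{lemma}

\begin{proof}
Extend $f$ to prefixes by averaging over uniform completions. With digits taken
modulo $3$,
\[
g_f(x)=\sum_{i=1}^Be_i,\qquad e_i=f(x_{<i},x_i+1)-f(x_{<i},x_i-1).
\]
Let $V_i=\operatorname{Var}(f(x_{\le i})\mid x_{<i})$ and $V=\sum_iV_i$. Given
$x_{<i}$, the variable $e_i$ is uniform over the three cyclic differences of
three numbers in $[0,1]$. Hence $|e_i|\le1$, its conditional mean is zero, and its
conditional second moment is $3V_i$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
successive conditioning gives $\E e^{\pm g_f-3V}\le1$.

The process $f(x_{\le i})$ is a martingale, so
$\E[\sum_{i'\ge i}V_{i'}\mid x_{<i}]=\operatorname{Var}(f(x)\mid x_{<i})\le1/4$.
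Each $V_i$ is a function of $x_{<i}$. Summing out the largest index repeatedly,
we obtain
\[
\E V^k\le k!\,\E\sum_{i_1\le\dots\le i_k}V_{i_1}\cdots V_{i_k}\le k!\,4^{-k}.
\]
Thus $\E e^{3V}\le4$. The Cauchy--Schwarz inequality gives
$\E e^{\pm g_f/2}\le(\E e^{\pm g_f-3V})^{1/2}(\E e^{3V})^{1/2}\le2$. Adding the
two signs proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}[Proof of (a)]
Write $G=\{x_1<\dots<x_n\}$ and $\iota(y)=|\{x\in G:x<y\}|$, encoded with
$B=\lceil\log_2(n+1)\rceil$ bits. For $a\ne j$, let $P_1$ be the law of $\iota(Y)$
under arm $a$, and $P_2$ the law of $\iota(Y-\eps)$ under arm $j$. The set
$\Gamma$ consists of $(0,0)$, $(1,1)$ and the points $(F_a(x_i),F_j(x_i+\eps))$.
Hence
\[
\max_{(u,u')\in\Gamma}\min\{q-u,u'-q\}=\max\{\gamma_\eps(a,j),-\bar q\}.
\]
The left side is $1$-Lipschitz in Hausdorff distance.

In round $r$, set $\eta=2^{-r}$. For every ordered pair, estimate this quantity by
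the median of $C\log(Kr/\delta)$ runs of Lemma~\ref{lem:sketch}. With probability
at least $1-\delta$, every estimate in every round is accurate to that round's
$\eta$. Return $a$ as soon as its estimates against all $j\ne a$ exceed $\eta$. On
this event, the returned arm has $\gamma_\eps(a,j)>0$ for all $j\ne a$ and is
$\eps$-optimal. The algorithm stops once $\eta<\Delta/2$, and summing the costs
of the rounds gives the bound.
\end{proof}

\begin{proof}[Proof of (b)]
Let $B=\lfloor\log_3(\lambda/(2\eps))\rfloor$. Embed $\{0,1,2\}^B$ in
$[0,\lambda]$ by multiplying the ternary value of a string by $2\eps$. Put
$\rho=8d$. In instance $(x,\sigma)$, arms $1$ and $2$ both have mass $q-\rho/2$ at
$-2\lambda$ and mass $1-q-\rho/2$ at $3\lambda$. The remaining mass $\rho$, called
the \emph{core}, follows $P_{x,\sigma}$ for arm $1$ and $P_{x,-\sigma}$ for arm
$2$. Any further arms are identically zero. All $q$-quantiles lie in $[0,\lambda]$.

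Call $x$ \emph{balanced} if each of the digits $0$ and $2$ occurs at most $3B/8$
times. When $\lambda/\eps\ge C$, a uniform $x$ is balanced with probability at
least $0.95$. A draw from $P_{x,\pm1}$ never equals $x$. Under $P_{x,+1}$ it is
below $x$ exactly when $x_J=2$, and under $P_{x,-1}$ exactly when $x_J\ne0$. Let
$\xi\in G$ be the image of a balanced $x$, and let $F_\pm$ be the distribution
function of the arm with core $P_{x,\pm1}$. Then
\[
F_+(\xi)\le q-d,\qquad F_-(\xi-2\eps)\ge q+d .
\]
The arm with core $P_{x,+1}$ is thus the only $\eps$-optimal arm, and $\Delta\ge d$.

Draw in advance, for each time step, which of the three components a pull of arm
$1$ or $2$ would use. Let $m=\lfloor20\rho N\rfloor$. By Markov's inequality, more
than $m$ of the first $N$ steps use the core with probability at most $1/20$. Let
$E$ be the event that the algorithm returns arm $1$ within $N$ pulls, of which at
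most $m$ use the core. For balanced $x$,
\[
\Pp_{x,+1}(E)-\Pp_{x,-1}(E)\ge\tfrac34-\tfrac18-\tfrac1{20}-\tfrac18=0.45 .
\]
The average of this difference over uniform $x$ is at least
$0.95\cdot0.45-0.05>1/3$. We can fix the component draws and the internal
randomness so that the average still exceeds $1/3$.

The event $E$ is now decided by a fixed binary tree of depth at most $m$, whose
nodes query core samples. Let $\mathcal F$ be the set of its queries, so that
$|\mathcal F|\le2^m$. Couple the runs under $(x,+1)$ and $(x,-1)$ so that, at a
node with query $f$, they separate with probability $|g_f(x)|/B$. Jensen's
inequality and Lemma~\ref{lem:mart} give
\[
\frac13\le\frac mB\,\E\max_{f\in\mathcal F}|g_f(x)|
\le\frac{2m}{B}\log\sum_{f\in\mathcal F}\E e^{|g_f(x)|/2}
\le\frac{2m(m+2)\log2}{B}.
\]
Hence $m\ge1$ and $B\le13m^2$. Since $m\le160dN$, we conclude that
$N\ge\sqrt{B/13}/(160d)$.
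\end{proof}

\end{document}
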